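\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ccone}{\overline{\operatorname{cone}}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\Be}{\operatorname{Be}}
\newcommand{\GHe}{\operatorname{GHe}}
\newcommand{\He}{\operatorname{He}}
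\newcommand{\QMin}{\cQ\mathrm{Min}}

\title{Sublinear Scalarizations in Nonconvex Vector Optimization\\ without the Strict Separation Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'ia-Casta\~no, Melguizo-Padial and Parzanese scalarized $\cQ$-minimal points by sublinear functions under a strict separation property. We replace that property by a necessary and sufficient condition, which holds automatically at Benson proper efficient points. The result covers all closed ordering cones of separable normed spaces, all closed cones with a base in subspaces of Hilbert generated Banach spaces, and the positive cones of ideal function spaces. For these cones, Benson and Henig global proper efficiency coincide on every set, with no convexity or compactness assumption. If the cone has a bounded base, the scalarizing function is a linear functional plus an equivalent norm, and our bound on the distortion is optimal for every non-solid cone. Among Banach spaces with an unconditional basis, the coincidence of the two notions for all closed cones with a base characterizes the subspaces of Hilbert generated spaces. Approximate proper efficient points are treated as well.
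\end{abstract}

\section{Introduction}

One purpose of proper efficiency is to single out efficient points that solve well-behaved scalar problems. Ha \cite{Ha} showed that the usual notions, among them those of Benson \cite{Benson} and Henig \cite{Henig}, are instances of $\cQ$-minimality for suitable open cones $\cQ$. Building on the conic scalarization of Kasimbeyli \cite{Kas}, Garc\'ia-Casta\~no, Melguizo-Padial and Parzanese proved the following in \cite[Theorem 3.6]{GMP}. If the ordering cone $\cC$ meets $\cQ$ and the two cones have the strict separation property (SSP), then each $\cQ$-minimal point $x_0$ of a set $A$ is the only minimizer on $A$ of a strongly increasing function $f(x-x_0)+\alpha\|x-x_0\|$, where $f$ is linear and $\alpha>0$. They deduced a characterization of Benson proper efficient points under SSP. Conditions of this type were studied further in \cite{GKT,GGMT}, and the method was extended to seminorms in \cite{GKST}. The recent paper \cite{GM} assumes instead that a set of directions is compact, and its separating functions need not be convex. SSP is a strong requirement. It forces $\cC$ to have a bounded base, which rules out the positive cones of $C[0,1]$, $\ell_p$ and $L_p[0,1]$ for $p>1$. Even for the positive cone of $\ell_1$, it may fail in every equivalent norm at a Benson proper efficient point (Example \ref{ex:l1}).

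In this paper we remove SSP for three classes of ordering cones, which we call admissible. They include every closed pointed convex cone in a separable normed space, every closed cone with a base in a Hilbert or superreflexive space of any dimension, and the positive cone of $L_\infty[0,1]$. For an admissible $\cC$ and an arbitrary cone $\cK$, we prove that the obviously necessary condition
\begin{equation}\label{eq:B}
\overline{\cK+\cC}\cap(-\cC)=\{0\}
\end{equation}
already yields a continuous sublinear function that is negative on $-\cC\setminus\{0\}$ and positive on $\cK\setminus\{0\}$. This identifies the cones $\cQ$ whose minimal points can all be scalarized by strongly increasing sublinear functions. If $\cC$ has a bounded base, the function can be taken of the form $f+p$ with $p$ an equivalent norm. Unlike in \cite{GMP}, $p$ need not be the given norm. This change cannot be avoided, and we determine its exact size for non-solid cones.

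It follows that Benson and Henig global proper efficiency agree on every set. To our knowledge, for arbitrary sets this was known only in finite dimension \cite{Henig} and for cones with a compact base (see \cite{GMZ} and \cite[Section 2.4]{KTZ}). The version for weakly compact bases in \cite[Theorem 3.9]{GMP} requires $A+\cC$ to be convex. When $\cK$ is convex, separation under \eqref{eq:B} is a linear problem, which goes back to Klee \cite{Klee} and is the subject of the Kreps--Yan theorem. That theorem holds for cones with a base in weakly Lindel\"of Banach spaces, and Rokhlin proved it for $L_\infty$ and for Banach ideal spaces; see \cite{Rok1,Rok2}. Our separation theorem is a nonconvex counterpart of these results. Its range of validity is different, since it holds in all superreflexive spaces but fails in some reflexive ones. It also applies to the approximate proper efficient points of \cite{GHN12,GHN16}, for which it removes SSP from the characterizations in \cite[Section 4]{GMP}.

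Section \ref{sec:not} fixes the terminology. Section \ref{sec:sep} contains two separation theorems. Theorem \ref{thm:sep1} describes sublinear separation in any normed space by a countable covering property. Theorem \ref{thm:sep2}, the main result, derives that property from \eqref{eq:B}. The consequences for $\cQ$-minimal and proper efficient points are Theorem \ref{thm:Q} and Corollary \ref{cor:Be}. In Section \ref{sec:sharp}, Proposition \ref{prop:beta} and Theorem \ref{thm:unc} show the sharpness of the distortion bound and of the assumption on the space. Section \ref{sec:app} deals with approximate proper efficiency.

\section{Notation and previous results}\label{sec:not}

Let $X$ be a real normed space with dual $X^*$, closed unit ball $B_X$ and unit sphere $S_X$. We write $d(x,S)$ for the distance from $x$ to a set $S$. The convex hull of $S$, its boundary, the cone it generates and the closure of that cone are $\co(S)$, $\bd(S)$, $\cone(S)$ and $\ccone(S)$. A \emph{cone} is a non-empty set that is stable under multiplication by non-negative scalars; it need not be convex. An \emph{ordering cone} is a closed convex cone $\cC\neq\{0\}$ with $\cC\cap(-\cC)=\{0\}$. Closedness is no restriction in comparison with \cite{GMP}, because SSP passes to closures. For every non-empty $S\subset X$,
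\begin{equation}\label{eq:cone}
\ccone(S+\cC)=\overline{\cone(S)+\cC},
\end{equation}
since $ts+c=t(s+c/t)$ for $t>0$, and $ts+c\to c$ as $t\to0$.

Let $\cC^*$ be the set of $f\in X^*$ that are non-negative on $\cC$, and $\cC^\#$ the set of those that are positive on $\cC\setminus\{0\}$. The cone $\cC$ has a base if and only if $\cC^\#\ne\emptyset$. It has a bounded base if and only if the constant
\[
\beta(\cC):=\inf\{\|g\|\colon g\in X^*,\ g(c)\ge\|c\|\text{ for all }c\in\cC\}\in[1,+\infty]
\]
is finite. For instance, $\beta(\cC)=1$ for the positive cone of $L_1(\mu)$.

We denote by $\Phi(\cC)$ the set of continuous sublinear functions $\varphi\colon X\to\R$ that are negative on $-\cC\setminus\{0\}$. As $\varphi(x)\le\varphi(x+c)+\varphi(-c)$, these are exactly the continuous sublinear functions that are strongly increasing, meaning that $\varphi(x)<\varphi(x+c)$ for $x\in X$ and $c\in\cC\setminus\{0\}$. For $\lambda\ge1$, let $\Phi_\lambda(\cC)$ consist of the members of $\Phi(\cC)$ of the form
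\[
\varphi=f+p,\qquad f\in X^*,\quad p\text{ a norm with }\|\cdot\|\le p\le\lambda\|\cdot\|.
\]
Up to a positive factor, the scalarizing functions of \cite{GMP} are the members of $\Phi_1(\cC)$. If $f+p\in\Phi_\lambda(\cC)$, then $f\ge\|\cdot\|$ on $\cC$, so $\cC$ has a bounded base.

An \emph{open cone} is a non-empty open set $\cQ\subset X\setminus\{0\}$ such that $\cQ_0:=\cQ\cup\{0\}$ is a cone. It \emph{dilates} $\cC$ if $\cC\setminus\{0\}\subset\cQ$. According to \cite{GMP}, a pair of cones $(\cC,\cK)$ has SSP if the sets $\co(\cC\cap S_X)$ and $\co((\bd(\cK)\cap S_X)\cup\{0\})$ are at a positive distance. We use the following notions, the last one in the form given in \cite[Theorem 21.7]{Ha}.

\begin{definition}
Let $\cC$ be an ordering cone, $\cQ$ an open cone, and $x_0\in A\subset X$.
\begin{itemize}
\item[(i)] $x_0$ is $\cQ$-minimal, written $x_0\in\QMin(A)$, if $(A-x_0)\cap(-\cQ)=\emptyset$.
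\item[(ii)] $x_0$ is Benson proper efficient, written $x_0\in\Be(A,\cC)$, if $\ccone(A+\cC-x_0)\cap(-\cC)=\{0\}$.
\item[(iii)] $x_0$ is Henig global proper efficient, written $x_0\in\GHe(A,\cC)$, if $(A-x_0)\cap(-\cW)=\emptyset$ for some convex open cone $\cW$ dilating $\cC$.
\end{itemize}
\end{definition}

A \emph{normed ideal space} over a measure $\mu$ is a normed space $X$ of classes of measurable functions with the following property: if $x\in X$, $y$ is measurable and $|y|\le|x|$, then $y\in X$ and $\|y\|\le\|x\|$. A Banach space $Y$ is \emph{Hilbert generated} if there is a bounded linear operator from some $\ell_2(\Gamma)$ into $Y$ with dense range. Unconditional bases are allowed to be uncountable. The next theorem is due to Fabian, Godefroy and Zizler \cite{FGZ} and to Fabian, Godefroy, Montesinos and Zizler \cite{FGMZ}. We need it only to give examples and in Section \ref{sec:sharp}.

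\begin{theorem}\label{thm:FGMZ}
For a Banach space $X$, the following are equivalent.
\begin{itemize}
\item[(i)] $X$ is isomorphic to a subspace of a Hilbert generated space.
\item[(ii)] $X$ has an equivalent uniformly G\^ateaux smooth norm.
\item[(iii)] There is a set $\Lambda\subset B_X$ with dense linear span such that, for every $\eps>0$, one can write $\Lambda=\bigcup_{n\ge1}\Lambda_n$ in such a way that $\{x\in\Lambda_n\colon|f(x)|>\eps\}$ has fewer than $n$ elements for all $n\ge1$ and $f\in B_{X^*}$.
\end{itemize}
\end{theorem}

\section{Separation theorems and scalarization of $\cQ$-minimal points}\label{sec:sep}

Given an ordering cone $\cC$ and a cone $\cK$, put
\[
r(x):=d(-x,\cK+\cC),\qquad x\in X.
\]
This function is $1$-Lipschitz and positively homogeneous. Since $\cK+\cC+c\subset\cK+\cC$ for $c\in\cC$, it is also monotone:
\begin{equation}\label{eq:mono}
r(x+c)\ge r(x)\qquad(x\in X,\ c\in\cC).
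\end{equation}
Condition \eqref{eq:B} says that $r>0$ on $\cC\setminus\{0\}$. The property that takes the place of SSP is formally stronger than this.

\begin{definition}
We say that $\cK$ is \emph{countably separated} from $-\cC$ if $\cC\setminus\{0\}$ is the union of a sequence of non-empty convex sets $D_n$ such that $\inf_{D_n}r>0$ for every $n$.
\end{definition}

Our first separation theorem holds in every normed space. The equivalence of (iii) and (iv) is classical; see \cite{GW} and \cite[Corollary 4]{Weidner}. The renorming is in the spirit of Petschke's representation of cones with a bounded base \cite{Pet}, and the symmetrization it uses appears in \cite[Example 2]{GKST}.

\begin{theorem}\label{thm:sep1}
Let $X$ be a normed space, $\cC$ an ordering cone, and $\cK\subset X$ a cone. The following are equivalent.
\begin{itemize}
\item[(i)] $\cK$ is countably separated from $-\cC$.
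\item[(ii)] Some $\varphi\in\Phi(\cC)$ is positive on $\overline{\cK+\cC}\setminus\{0\}$.
\item[(iii)] Some $\varphi\in\Phi(\cC)$ is non-negative on $\cK$.
\item[(iv)] There is a convex open cone $\cW$ dilating $\cC$ with $\cK\cap(-\cW)=\emptyset$.
\end{itemize}
If these hold, $\cC$ has a bounded base and $\lambda>\beta(\cC)$, then the function in (ii) can be chosen in $\Phi_\lambda(\cC)$.
\end{theorem}

\begin{proof}
Write $M:=\overline{\cK+\cC}$.

(i)$\Rightarrow$(ii) Let $\delta_n:=\inf_{D_n}r>0$ and define
\[
\varphi_n(x):=\inf\{\|x+tu+c\|-t\delta_n\colon t\ge0,\ u\in D_n,\ c\in\cC\}.
\]
For such $t,u,c$, \eqref{eq:mono} gives $t\delta_n\le r(tu+c)\le r(-x)+\|x+tu+c\|$. Hence
\[
-\|x\|\le-d(x,M)\le\varphi_n(x)\le\|x\|.
\]
In particular, $\varphi_n\ge0$ on $M$. Because $D_n$ is convex, the pairs $(t,tu+c)$ form a convex cone in $\R\times X$, so $\varphi_n$ is sublinear. The choices $t=0$ and $t=1$ show that $\varphi_n\le0$ on $-\cC$ and that $\varphi_n\le-\delta_n$ on $-D_n$. Set
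\[
\varphi(x):=d(x,-\cC)+\sum_{n\ge1}2^{-n}\varphi_n(x).
\]
This function is sublinear and bounded by $2\|\cdot\|$, hence continuous. It is negative on $-\cC\setminus\{0\}=\bigcup_n(-D_n)$. If $y\in M\setminus\{0\}$, then $y\notin-\cC$ by (i). As $\cC$ is closed, $\varphi(y)\ge d(y,-\cC)>0$.

(ii)$\Rightarrow$(iii) is clear. For (iii)$\Rightarrow$(iv), take $\cW:=\{x\colon\varphi(-x)<0\}$.

(iv)$\Rightarrow$(i) Convexity gives $\cW+\cC\subset\cW$, so $(\cK+\cC)\cap(-\cW)=\emptyset$. The sets $D_n:=\{c\in\cC\colon c+\frac1nB_X\subset\cW\}$ are convex, their union is $\cC\setminus\{0\}$, and $r\ge1/n$ on $D_n$. We discard the empty ones.

To prove the last assertion, take $\varphi$ as in (ii), scaled so that $|\varphi|\le\|\cdot\|$. Choose $g\in X^*$ with $g\ge\|\cdot\|$ on $\cC$ and $1\le\|g\|<\lambda$. Define
\[
q(x):=\max\{\|x\|,|g(x)|\},\qquad s(x):=\max\{\varphi(x)-g(x),\ \varphi(-x)+g(x)\}.
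\]
Then $q$ is a norm with $\|\cdot\|\le q\le\|g\|\,\|\cdot\|$. The function $g+q$ is non-negative on $X$ and vanishes on $-\cC$. The function $s$ is sublinear and even, hence a seminorm, and $s\le(1+\|g\|)\|\cdot\|$. Moreover, $g+s\ge\varphi>0$ on $M\setminus\{0\}$, whereas
\[
(g+s)(-c)=\max\{\varphi(-c),\ \varphi(c)-2g(c)\}<0\qquad(c\in\cC\setminus\{0\}).
\]
Pick $\eps>0$ with $\|g\|+\eps(1+\|g\|)\le\lambda$, and put $f:=(1+\eps)g$ and $p:=q+\eps s$. Then $f+p=(g+q)+\eps(g+s)$ belongs to $\Phi_\lambda(\cC)$ and is positive on $M\setminus\{0\}$.
\end{proof}

We now introduce the cones for which countable separation will follow from \eqref{eq:B}.

\begin{definition}\label{def:adm}
An ordering cone $\cC\subset X$ is \emph{admissible} if at least one of the following holds.
\begin{itemize}
\item[(A1)] There is a separable set $S\subset\cC\setminus\{0\}$ with $\cC\setminus\{0\}=S+\cC$.
\item[(A2)] $\cC$ is complete, it has a base, and its linear span is isomorphic to a subspace of a Hilbert generated Banach space.
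\item[(A3)] $X$ is a normed ideal space over a $\sigma$-finite measure and $\cC=\{x\in X\colon x\ge0\}$.
\end{itemize}
\end{definition}

\begin{remark}
Every separable ordering cone satisfies (A1). So does the positive cone of $\ell_\infty$, with $S$ the set of positive multiples of the unit vectors. Condition (A2) holds for every ordering cone with a base in $c_0(\Gamma)$ or, by Theorem \ref{thm:FGMZ}, in a Banach space with an equivalent uniformly G\^ateaux smooth norm. This includes all superreflexive spaces. Condition (A3) covers $L_p(\mu)$ for $1\le p\le\infty$ and the Orlicz spaces over any $\sigma$-finite measure $\mu$.
\end{remark}

A nonseparable cone cannot be covered by countably many small balls, so the convex sets $D_n$ have to be large. The next lemma constructs them. The selection of a maximal set of indices in Step 3 is borrowed from proofs of the sunflower lemma \cite{ER,ALWZ}.

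\begin{lemma}\label{lem:cover}
Let $Y$ be a Hilbert generated Banach space, $B\subset Y$ a convex set, and $\rho\colon B\to(0,\infty)$ a function such that:
\begin{itemize}
\item[(a)] $\rho(\theta b+(1-\theta)b')\ge\theta\rho(b)$ for all $b,b'\in B$ and $\theta\in[0,1]$;
\item[(b)] no sequence $(b_n)\subset B$ with $\rho(b_n)\to0$ converges in $Y$.
\end{itemize}
Then $B$ is a countable union of convex sets on each of which $\rho$ has a positive infimum.
\end{lemma}

\begin{proof}
Let $T\colon\ell_2(\Gamma)\to Y$ have dense range and $\|T\|\le1$. Let $(e_\gamma)$ be the unit vectors of $\ell_2(\Gamma)$, and let $P_R$ be the coordinate projection associated with $R\subset\Gamma$.

\emph{Step 1: a compact set attached to each point.} For every $x\in B$, fix finitely supported vectors $h_k(x)\in\ell_2(\Gamma)$, $k\ge0$, such that
\[
x=\sum_{k\ge0}Th_k(x),\qquad\|Th_k(x)\|\le2^{-k}\quad(k\ge1).
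\]
Consider the finite sets
\[
L_0(x):=\{TP_Rh_0(x)\colon R\subset\Gamma\},\qquad
L_k(x):=\{TP_Rh_k(x)\colon R\subset\Gamma\}\cap2^{1-k}B_Y\quad(k\ge1),
\]
all of which contain $0$. The set $L(x):=\{\sum_{k\ge0}y_k\colon y_k\in L_k(x)\}$ is a continuous image of $\prod_kL_k(x)$, so it is compact. We can therefore fix an integer $m=m(x)\ge1$ such that
\begin{equation}\label{eq:m}
b\in B,\quad d(b,L(x))\le2^{1-m}\quad\Longrightarrow\quad\rho(b)\ge1/m.
\end{equation}
Indeed, otherwise there would be points $b_m\in B$ with $d(b_m,L(x))\to0$ and $\rho(b_m)\to0$. A subsequence would converge, contrary to (b).

\emph{Step 2: a countable partition.} Let $x\in B$, $m=m(x)$ and $\eta:=2^{-m}/(m+1)$. Fix distinct indices $\gamma_1(x),\dots,\gamma_N(x)$ that include the supports of $h_0(x),\dots,h_m(x)$. Fix also rational numbers $a_{kj}$ such that
\begin{equation}\label{eq:a}
\Big\|h_k(x)-\sum_{j=1}^Na_{kj}e_{\gamma_j(x)}\Big\|\le\frac\eta3\qquad(0\le k\le m).
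\end{equation}
Call $(m,N,(a_{kj}))$ the type of $x$. There are countably many types. Let $E$ be the set of points of one given type, and choose $\sigma\in(0,1)$ such that
\begin{equation}\label{eq:sigma}
\sqrt\sigma\,\sum_{j=1}^N|a_{kj}|\le\frac\eta3\qquad(0\le k\le m).
\end{equation}
It suffices to prove that $\rho\ge\sigma^N/m$ on $\co(E)$.

\emph{Step 3: selecting part of a convex combination.} Let $z=\sum_{x\in G}w(x)x$, where $G\subset E$ is finite and $w$ is a probability on $G$. Call a set $J\subset\{1,\dots,N\}$ good if there is $G'\subset G$ with $w(G')\ge\sigma^{|J|}$ on which each of the maps $\gamma_j$, $j\in J$, is constant. The empty set is good. Fix a maximal good set $J$ and a corresponding $G'$. Put $\nu(x):=w(x)/w(G')$ for $x\in G'$, and
\[
b:=\sum_{x\in G'}\nu(x)x,\qquad
\bar h_k:=\sum_{x\in G'}\nu(x)h_k(x),\qquad
v_j:=\sum_{x\in G'}\nu(x)e_{\gamma_j(x)}.
\]
Then $b\in B$, $b=\sum_{k\ge0}T\bar h_k$, and $\|T\bar h_k\|\le2^{-k}$ for $k\ge1$.

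Let $j\notin J$. The coordinates of $v_j$ are non-negative and add up to $1$. Each of them is less than $\sigma$: if the coordinate at $\gamma$ were at least $\sigma$, the set $\{x\in G'\colon\gamma_j(x)=\gamma\}$ would show that $J\cup\{j\}$ is good. Hence
\begin{equation}\label{eq:v}
\|v_j\|\le\sqrt\sigma\qquad(j\notin J).
\end{equation}

\emph{Step 4: the estimate.} Fix $x'\in G'$, and let $R:=\{\gamma_j(x')\colon j\in J\}$ and $0\le k\le m$. Averaging \eqref{eq:a} gives $\|\bar h_k-\sum_{j=1}^Na_{kj}v_j\|\le\eta/3$. By \eqref{eq:sigma} and \eqref{eq:v}, $\|\sum_{j\notin J}a_{kj}v_j\|\le\eta/3$. Finally, $v_j=e_{\gamma_j(x')}$ for $j\in J$, so
\[
\sum_{j\in J}a_{kj}v_j=P_R\Big(\sum_{j=1}^Na_{kj}e_{\gamma_j(x')}\Big),
\]
and by \eqref{eq:a} this vector is within $\eta/3$ of $P_Rh_k(x')$. Altogether,
\[
\|\bar h_k-P_Rh_k(x')\|\le\eta\qquad(0\le k\le m).
\]
For $1\le k\le m$ it follows that $\|TP_Rh_k(x')\|\le2^{-k}+\eta\le2^{1-k}$. Thus $y:=\sum_{k=0}^mTP_Rh_k(x')$ belongs to $L(x')$, and
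\[
\|b-y\|\le(m+1)\eta+\sum_{k>m}2^{-k}=2^{1-m}.
\]
Since $m(x')=m$, \eqref{eq:m} yields $\rho(b)\ge1/m$. Now $z=\theta b+(1-\theta)b'$ with $\theta=w(G')\ge\sigma^N$ and some $b'\in B$. By (a), $\rho(z)\ge\sigma^N/m$.
\end{proof}

We can now prove the main separation theorem.

\begin{theorem}\label{thm:sep2}
Let $X$ be a normed space, $\cC$ an admissible ordering cone, and $\cK\subset X$ any cone. Then each of the assertions (i)--(iv) of Theorem \ref{thm:sep1} is equivalent to $\overline{\cK+\cC}\cap(-\cC)=\{0\}$. Thus, under this condition, there is a continuous sublinear function $\varphi$ with
\[
\varphi(x)<0<\varphi(y)\qquad\text{for all }x\in-\cC\setminus\{0\},\ y\in\overline{\cK+\cC}\setminus\{0\}.
\]
If moreover $\cC$ has a bounded base and $\lambda>\beta(\cC)$, one can take $\varphi\in\Phi_\lambda(\cC)$.
\end{theorem}

\begin{proof}
Countable separation clearly implies \eqref{eq:B}. Conversely, assume \eqref{eq:B}, so that $r>0$ on $\cC\setminus\{0\}$. It is enough to find countably many non-empty convex sets $E_n\subset\cC$ such that
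\begin{equation}\label{eq:E}
\inf_{E_n}r>0\ \text{ for all }n,\qquad\cC\setminus\{0\}\subset\bigcup_n\bigcup_{t>0}(tE_n+\cC).
\end{equation}
Indeed, the sets $k^{-1}E_n+\cC$, $k\ge1$, are then convex subsets of $\cC$, and $r$ has a positive infimum on each of them by \eqref{eq:mono}. Their union is $\cC\setminus\{0\}$, because $tE_n+\cC\subset k^{-1}E_n+\cC$ when $t\ge1/k$. Note also that, by \eqref{eq:mono} and homogeneity, $r$ satisfies condition (a) of Lemma \ref{lem:cover} on every convex subset of $\cC$.

Suppose (A1) holds. For $s\in S$, the set $\{c\in\cC\colon\|c-s\|<r(s)/2\}$ is a convex neighbourhood of $s$ in $\cC$ on which $r\ge r(s)/2$. As $S$ is a separable metric space, countably many of these sets cover it. They satisfy \eqref{eq:E}.

Suppose (A2) holds. Take $g\in\cC^\#$ and let $B:=\{c\in\cC\colon g(c)=1\}$. Identify the span of $\cC$ with a subspace of a Hilbert generated space $Y$. If $(b_n)\subset B$ converges in $Y$, it is a Cauchy sequence in $X$. As $\cC$ is complete, it converges in $X$ to some $b\in B$, and $r(b_n)\to r(b)>0$. So Lemma \ref{lem:cover} applies to $r$ on $B$, and the sets it provides satisfy \eqref{eq:E}.

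Suppose (A3) holds. After passing to an equivalent measure, we may assume that the underlying measure $\mu$ is a probability. For $k\ge1$, regard
\[
B_k:=\Big\{c\in\cC\colon c\le1,\ \int c\,d\mu\ge1/k\Big\}
\]
as a convex subset of the Hilbert space $Y=L_2(\mu)$. To check (b), suppose that $(b_n)\subset B_k$ converges to $b$ in $L_2(\mu)$ and that $r(b_n)\to0$. Passing to a subsequence, we may assume that $b_n\to b$ almost everywhere. The functions $u_j:=\inf_{n\ge j}b_n$ increase to $b$, and $\int b\,d\mu\ge1/k$, so $u_j\ne0$ for some $j$. Since $0\le u_j\le b_j$, we have $u_j\in\cC\setminus\{0\}$. Then \eqref{eq:mono} gives $r(b_n)\ge r(u_j)>0$ for all $n\ge j$, a contradiction. Hence Lemma \ref{lem:cover} applies to $r$ on each $B_k$. For $c\in\cC\setminus\{0\}$, the function $\min\{c,1\}$ lies in some $B_k$, and so $c\in B_k+\cC$. The sets provided by the lemma for $k=1,2,\dots$ therefore satisfy \eqref{eq:E}.
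\end{proof}

If $\cK$ is convex, separating it by a hyperplane from the set $-\cW$ of Theorem \ref{thm:sep1}(iv) gives $f\in\cC^\#$ with $f\ge0$ on $\cK$. In this way case (A3) contains the theorem of \cite{Rok2}.

We turn to scalarization. For $x_0\in A\subset X$ and $\varphi\in\Phi(\cC)$, consider the problem
\begin{equation}\label{eq:P}
\min_{x\in A}\ \varphi(x-x_0).
\end{equation}
The next theorem replaces the hypothesis of \cite[Theorem 3.6]{GMP} by a necessary and sufficient one.

\begin{theorem}\label{thm:Q}
Let $X$ be a normed space, $\cC$ an admissible ordering cone, and $\cQ\subset X$ an open cone. The following are equivalent.
\begin{itemize}
\item[(i)] Every $c\in\cC\setminus\{0\}$ has a neighbourhood $U$ in $X$ with $U+\cC\subset\cQ$.
\item[(ii)] There is $\varphi\in\Phi(\cC)$ such that, for all $A\subset X$ and $x_0\in\QMin(A)$, the minimum in \eqref{eq:P} is attained at $x_0$ and nowhere else.
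\item[(iii)] For all $A\subset X$ and $x_0\in\QMin(A)$, there is $\varphi\in\Phi(\cC)$ such that $x_0$ solves \eqref{eq:P}.
\end{itemize}
In particular, (ii) holds whenever $\cQ$ dilates $\cC$ and $\cQ+\cC\subset\cQ$. If $\cC$ has a bounded base and $\lambda>\beta(\cC)$, then $\Phi(\cC)$ may be replaced by $\Phi_\lambda(\cC)$.
\end{theorem}

\begin{proof}
The set $\cK:=X\setminus(-\cQ)$ is a cone, and $x_0\in\QMin(A)$ means that $A-x_0\subset\cK$. For any set $U$, the inclusion $U+\cC\subset\cQ$ is equivalent to $(-U)\cap(\cK+\cC)=\emptyset$. Hence (i) is exactly \eqref{eq:B}, and Theorem \ref{thm:sep2} gives (i)$\Rightarrow$(ii), with $\varphi\in\Phi_\lambda(\cC)$ in the case of a bounded base. The implication (ii)$\Rightarrow$(iii) is trivial. Applying (iii) to $A=\cK$ and $x_0=0$ gives assertion (iii) of Theorem \ref{thm:sep1}, and hence \eqref{eq:B}. Finally, if $\cQ$ dilates $\cC$ and $\cQ+\cC\subset\cQ$, then (i) holds with $U=\cQ$.
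\end{proof}

For Benson proper efficient points, no separation hypothesis remains.

\begin{corollary}\label{cor:Be}
Let $X$ be a normed space, $\cC$ an admissible ordering cone, and $x_0\in A\subset X$. The following are equivalent.
\begin{itemize}
\item[(i)] $x_0\in\Be(A,\cC)$.
\item[(ii)] $x_0\in\GHe(A,\cC)$.
\item[(iii)] $x_0$ solves \eqref{eq:P} for some $\varphi\in\Phi(\cC)$.
\item[(iv)] $x_0$ is the only solution of \eqref{eq:P} for some $\varphi\in\Phi(\cC)$.
\end{itemize}
If $\cC$ has a bounded base and $\lambda>\beta(\cC)$, then $\Phi(\cC)$ may be replaced by $\Phi_\lambda(\cC)$.
\end{corollary}

\begin{proof}
Let $\cK:=\cone(A-x_0)$. By \eqref{eq:cone}, (i) is \eqref{eq:B}. Statements (ii) and (iii) are assertions (iv) and (iii) of Theorem \ref{thm:sep1}, respectively. Statement (iv) follows from assertion (ii) of that theorem and implies (iii). Now apply Theorem \ref{thm:sep2}.
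\end{proof}

For admissible cones, this removes SSP from \cite[Corollary 3.8]{GMP}, and it removes both convexity and weak compactness from \cite[Theorem 3.9]{GMP}. All three assumptions disappear from \cite[Corollary 3.10]{GMP}. The following example shows that our results cannot be obtained by first renorming $X$ and then invoking SSP, even when the base is bounded.

\begin{example}\label{ex:l1}
Let $\cC$ be the positive cone of $X=\ell_1$, and let
\[
\cQ:=\Big\{x\in\ell_1\colon\|x^-\|<\sup_n\frac{x_n}{n}\Big\},\qquad A:=X\setminus(-\cQ),
\]
where $x^-$ is the negative part of $x$. The open cone $\cQ$ dilates $\cC$, and $\cQ+\cC\subset\cQ$. So Theorem \ref{thm:Q} applies with every $\lambda>1$, and $0\in\Be(A,\cC)$. On the other hand, $y_n:=e_n-e_{n+1}/n$ belongs to $\bd(\cQ_0)=-\bd(A)$, and $e_n/p(e_n)-y_n/p(y_n)\to0$ for every equivalent norm $p$. Thus neither $(\cC,\cQ_0)$ nor $(-\cC,\ccone(A+\cC))=(-\cC,A)$ has SSP in any equivalent norm.
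\end{example}

\section{Sharpness of the assumptions}\label{sec:sharp}

The existence of a base cannot be omitted from (A2). Indeed, $0\in\Be(\{0\},\cC)$ for every ordering cone, and any linear minorant of a member of $\Phi(\cC)$ belongs to $\cC^\#$. We have also seen that functions of the form $f+p$ require a bounded base. We next show that the constant $\beta(\cC)$ cannot be lowered for any non-solid cone.

\begin{proposition}\label{prop:beta}
Let $X$ be a normed space, $\cC$ an ordering cone with a bounded base and empty interior, and $1\le\lambda<\beta(\cC)$. There is a set $A\subset X$ with $0\in\GHe(A,\cC)$ on which no member of $\Phi_\lambda(\cC)$ attains its minimum at $0$.
\end{proposition}

\begin{proof}
Put $\theta:=\lambda/\beta(\cC)$ and $\delta:=(1-\theta)/4$, and take $g\in\cC^\#$ with $\|g\|=1$. The set $\cW:=\{x\colon d(x,\cC)<\delta g(x)/4\}$ is a convex open cone dilating $\cC$. So $0\in\GHe(A,\cC)$ for $A:=X\setminus(-\cW)$.

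Suppose that $f+p\in\Phi_\lambda(\cC)$ is non-negative on $A$. Since $f\ge\|\cdot\|$ on $\cC$, we have $\|f\|\ge\beta(\cC)$. Moreover, $f(x)>\lambda\|x\|$ implies $(f+p)(-x)<0$, and hence $x\in\cW$. Choose $u\in S_X$ with $f(u)>(1-\delta)\|f\|$. For $\|v\|\le\delta$,
\[
f(u+v)>(1-2\delta)\|f\|\ge\theta(1+\delta)\|f\|\ge\lambda\|u+v\|.
\]
Therefore $u+v\in\cW$, which gives $d(u+v,\cC)<\delta/2$. If $h\in\cC^*$ and $\|h\|=1$, then $h(u+v)\ge-\delta/2$ for all such $v$, so $h(u)\ge\delta/2$. Thus every member of $\cC^*$ is non-negative on $u+\frac\delta2B_X$. By the Hahn--Banach theorem this ball lies in $\cC$, a contradiction.
\end{proof}

For example, the cone $\R^n_+\times\{0\}$ in the Euclidean space $\R^{n+1}$ has $\beta(\cC)=\sqrt n$. So a change of norm is already unavoidable in $\R^3$.

The next theorem shows that the class of spaces in (A2) cannot be enlarged among spaces with an unconditional basis.

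\begin{theorem}\label{thm:unc}
Let $X$ be a Banach space with an unconditional basis $(e_\gamma)_{\gamma\in\Gamma}$. The following are equivalent.
\begin{itemize}
\item[(i)] $X$ is isomorphic to a subspace of a Hilbert generated space.
\item[(ii)] $\Be(A,\cC)=\GHe(A,\cC)$ for every ordering cone $\cC$ with a base and every $A\subset X$.
\item[(iii)] $\Be(A,\cC)=\GHe(A,\cC)$ for every ordering cone $\cC$ with a bounded base and every $A\subset X$.
\end{itemize}
\end{theorem}

\begin{proof}
Corollary \ref{cor:Be} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i) We may assume that $\Gamma$ is infinite and, after renorming, that the basis is normalized and $1$-unconditional. Write $x_\gamma$ for the coordinates of $x$. Fix distinct $\gamma_0,\gamma_1\in\Gamma$, put $\Gamma':=\Gamma\setminus\{\gamma_0,\gamma_1\}$, and let
\[
\cC:=\Big\{x\in X\colon x_{\gamma_1}=0,\ \ x_\gamma\ge0\text{ for }\gamma\in\Gamma',\ \ \sum_{\gamma\in F}x_\gamma\le x_{\gamma_0}\text{ for all finite }F\subset\Gamma'\Big\}.
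\]
This is a closed convex cone on which $\|x\|\le2x_{\gamma_0}$. It is therefore an ordering cone with a bounded base.

Fix $k\ge1$. Let $\cF_k$ be the family of finite sets $F\subset\Gamma'$, the empty set included, such that $|\sum_{\gamma\in F}x_\gamma|\le k\|x\|$ for all $x\in X$. Define
\[
\psi(x):=\max\Big\{\sup_{\gamma\in\Gamma'}x_\gamma,\ \inf_{F\in\cF_k}\Big(x_{\gamma_0}-\sum_{\gamma\in F}x_\gamma\Big)\Big\}-x_{\gamma_1}.
\]
The functionals under the supremum and the infimum form a bounded subset of $\cC^*$, and $x_{\gamma_1}$ vanishes on $\cC$. Hence $\psi$ is Lipschitz and positively homogeneous, and $\psi(x+c)\ge\psi(x)$ for $c\in\cC$. Also, $\psi(c)>0$ for $c\in\cC\setminus\{0\}$: either $c_\gamma>0$ for some $\gamma\in\Gamma'$, or $c$ is a positive multiple of $e_{\gamma_0}$. So $A:=\{x\colon\psi(-x)\le0\}$ is a closed cone with $A+\cC=A$ and $A\cap(-\cC)=\{0\}$. Thus $0\in\Be(A,\cC)$.

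By (iii), there is a convex open cone $\cW$ dilating $\cC$ on which $\psi>0$. Since $e_{\gamma_0}+e_\gamma\in\cW$ for $\gamma\in\Gamma'$, the sets
\[
\Gamma_{k,n}:=\{\gamma\in\Gamma'\colon e_{\gamma_0}+e_\gamma+n^{-1}e_{\gamma_1}\in\cW\},\qquad n\ge1,
\]
cover $\Gamma'$. No $n$-element subset $F$ of $\Gamma_{k,n}$ belongs to $\cF_k$. Otherwise, adding the corresponding $n$ points of $\cW$ would give
\[
z:=ne_{\gamma_0}+\sum_{\gamma\in F}e_\gamma+e_{\gamma_1}\in\cW,\qquad\text{whereas}\qquad\psi(z)=\max\{1,0\}-1=0.
\]

Now let $f\in B_{X^*}$, and let $F\subset\Gamma'$ be a finite set with $|f(e_\gamma)|>1/k$ for $\gamma\in F$. For $x\in X$ and suitable signs,
\[
\Big|\sum_{\gamma\in F}x_\gamma\Big|\le k\sum_{\gamma\in F}|x_\gamma f(e_\gamma)|=kf\Big(\sum_{\gamma\in F}\pm x_\gamma e_\gamma\Big)\le k\|x\|,
\]
so $F\in\cF_k$. Consequently, $\{\gamma\in\Gamma_{k,n}\colon|f(e_\gamma)|>1/k\}$ has fewer than $n$ elements. As $k$ was arbitrary, Theorem \ref{thm:FGMZ} shows that the closed span of $\{e_\gamma\colon\gamma\in\Gamma'\}$ embeds into a Hilbert generated space $Y$. Then $X$ embeds into the Hilbert generated space $Y\oplus\R^2$.
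\end{proof}

Kutzarova and Troyanski \cite{KT} constructed a reflexive space with an unconditional basis and no equivalent uniformly G\^ateaux smooth norm. By Theorems \ref{thm:FGMZ} and \ref{thm:unc}, it contains an ordering cone with a weakly compact base for which Benson and Henig global proper efficiency differ. So the convexity assumption in \cite[Theorem 3.9]{GMP} can be dropped in all separable and all superreflexive spaces, but not in all reflexive ones. Our proof of Theorem \ref{thm:unc} relies on unconditionality, and we leave the following question open.

\begin{problem}
Are the assertions of Theorem \ref{thm:unc} equivalent for every reflexive Banach space?
\end{problem}

\section{Scalarization of approximate proper efficient points}\label{sec:app}

We recall the notions of \cite{GHN12,GHN16} in the form used in \cite[Section 4]{GMP}. Let $D\subset X\setminus\{0\}$ be a non-empty set with $\ccone(D)\cap(-\cC)=\{0\}$. Put $D(\eps):=\eps D$ for $\eps>0$, and $D(0):=\cone(D)\setminus\{0\}$.

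\begin{definition}
Let $x_0\in A\subset X$ and $\eps\ge0$.
\begin{itemize}
\item[(i)] $x_0\in\Be(A,\cC,D,\eps)$ if $\ccone(A+D(\eps)-x_0)\cap(-\cC)=\{0\}$.
\item[(ii)] $x_0\in\He(A,\cC,D,\eps)$ if there is a convex open cone $\cW$ dilating $\cC$ such that $-\cW$ meets neither $D$ nor $\ccone(A+D(\eps)-x_0)$.
\end{itemize}
\end{definition}

The characterization of approximate Henig points in \cite[Corollary 4.6]{GMP} assumes SSP and the existence of a separating family of cones that approximates $\cC$. The next result needs neither.

\begin{theorem}\label{thm:app}
Let $X$ be a normed space, $\cC$ an admissible ordering cone, $x_0\in A\subset X$, $\eps\ge0$, and $D$ as above. The following are equivalent.
\begin{itemize}
\item[(i)] $x_0\in\He(A,\cC,D,\eps)$.
\item[(ii)] $\ccone(A+D(\eps)+\cC-x_0)\cap(-\cC)=\{0\}$.
\item[(iii)] For some $\varphi\in\Phi(\cC)$, the point $x_0$ is the only minimizer of $\varphi(x-x_0)$ on $(A+D(\eps))\cup\{x_0\}$.
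\end{itemize}
If $D+\cC\subset D$, they are also equivalent to $x_0\in\Be(A,\cC,D,\eps)$. If $\cC$ has a bounded base and $\lambda>\beta(\cC)$, then $\Phi(\cC)$ may be replaced by $\Phi_\lambda(\cC)$.
\end{theorem}

\begin{proof}
Let $\cK:=\cone(A+D(\eps)-x_0)$. Since $x_0\in A$, we have $D\subset\cK$. An open set that misses $\cK$ also misses $\overline\cK$, so (i) is assertion (iv) of Theorem \ref{thm:sep1}. By \eqref{eq:cone}, (ii) is \eqref{eq:B}. Statement (iii) follows from assertion (ii) of Theorem \ref{thm:sep1} and implies assertion (iii) of that theorem. Theorem \ref{thm:sep2} now gives the equivalences and the claim about $\Phi_\lambda(\cC)$. If $D+\cC\subset D$, then $tD+\cC=tD$ for all $t>0$. Hence $D(\eps)+\cC=D(\eps)$ for all $\eps\ge0$, and (ii) becomes the definition of $\Be(A,\cC,D,\eps)$.
\end{proof}

The condition $D+\cC\subset D$ holds, for instance, for the standard choice $D=c_0+\cC$ with $c_0\in\cC\setminus\{0\}$.

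\section{Conclusions}

For an admissible ordering cone, the points of an arbitrary set that solve \eqref{eq:P} for a strongly increasing continuous sublinear function are exactly its Benson proper efficient points. These coincide with its Henig global proper efficient points. Neither SSP nor convexity nor compactness is needed, and the same separation theorem settles the corresponding questions for $\cQ$-minimal and approximate proper efficient points. The scalarizing function can be a linear functional plus an equivalent norm precisely when the cone has a bounded base, and for non-solid cones the threshold for the distortion is $\beta(\cC)$. Some restriction on the cone or the space is necessary. We have identified it for spaces with an unconditional basis, and the case of general reflexive spaces remains open.

\end{document}
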